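# Ranking Feedback Meets Fixed Smoothing: A Sharp $\sqrt d$ Threshold for ZO-RankSGD

Claude

*Autonomous unpublished manuscript*

## Abstract

ZO-RankSGD (Tang, Rybin and Chang, 2024) minimizes a black-box function on $\mathbb R^d$ by asking a judge to rank Gaussian perturbations of the current point. Its convergence guarantee sends the perturbation radius $\mu$ to zero, although a human judge needs $\mu$ to stay large enough to see a difference. We determine how far the guarantee extends when $\mu$ is fixed.

Our main result is a threshold in the condition number, sharp up to constants. On every strongly convex objective with condition number at most $c\sqrt d$, the algorithm with decreasing steps converges almost surely to a single point, for every start and every $\mu$. At condition number $C\sqrt d$ it can circle forever. In fact its mean dynamics can imitate any prescribed vector field, with $C$ depending on the field and the accuracy. Value-based ZO-SGD, by contrast, converges at every condition number.

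For smooth non-convex objectives we also settle the size of the smoothing bias. It is $\Theta(\sqrt d\,\mu L)$ for the gradient, and $\Theta(\mu L)$, free of the dimension, for the smoothed gradient. All results hold for every fixed $(m,k)$-ranking oracle.

## 1 Introduction

People can often order a few alternatives that they could not score. Tang et al. (2024) built the optimizer ZO-RankSGD on this ability. For an $L$-smooth objective, they bound the smallest gradient along the run by an optimization error plus a bias $C_d\mu L$, where $C_d$ is an unspecified function of the dimension. Convergence follows by taking $\mu$ of order $T^{-1/2}$ over $T$ iterations.

They also point out that $\mu$ cannot be very small in practice, because the candidates would look alike. This leaves two questions about fixed $\mu$. How large is the bias? And does the algorithm still converge to something?

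**Problem formulation.** An $(m,k)$-ranking oracle receives $m$ points and lists, in order, the $k$ with the smallest values of $f$. We study the following family of updates.

**Definition 1 (Rank rule).** A rank rule is a vector $w_1\le\dots\le w_m$ with $w_1<w_m$. At iteration $t$, draw $m$ independent vectors from $\mathcal N(0,I_d)$. Label them $\xi_{(1)},\dots,\xi_{(m)}$ by increasing value of $f(x_{t-1}+\mu\xi)$, breaking ties at random, and set
$$g_t=\sum_{j=1}^m w_j\xi_{(j)},\qquad x_t=x_{t-1}-\eta_tg_t .$$
The *mean direction* is $G(x)=\mathbb E[g_t\mid x_{t-1}=x]$.

**Applications.** By Appendix A of Tang et al., ZO-RankSGD (their Algorithm 1) is the rank rule
$$w_j=\frac{2j-m-1}{|\mathcal E|}\ \ (j\le k),\qquad w_j=\frac{k}{|\mathcal E|}\ \ (j>k),\qquad |\mathcal E|=km-\frac{k^2+k}{2}.$$
Definition 1 also covers evolution strategies with monotone rank weights, independent samples and a fixed radius.

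### 1.1 Related works

**Zeroth-Order Optimization.** With function values, a fixed radius does not prevent convergence. The ZO-SGD estimator is unbiased for the gradient of $f_\mu(x)=\mathbb Ef(x+\mu\xi)$ (Nesterov and Spokoiny, 2017). With decreasing steps, it therefore finds the minimizer of $f_\mu$ for every smooth strongly convex $f$.

With rankings, the proof of Tang et al. yields a constant $C_d$ of order $d$. The descent lemmas of Ye (2025) likewise ask for $\mu=O(\|\nabla f\|/(Ld))$. The comparison algorithms of Wang et al. (2026) and Richtárik and Mahran (2026) are free to compare arbitrarily close points. Pan et al. (2026) recover gradient directions from rankings at a fixed center. They observe that objectives which agree on the query sphere can have different gradients, and our Proposition 1 uses the same kind of hiding.

**Dynamics of Rank-Based Selection.** Truncation selection with an infinite population improves a quantile of the objective (Ollivier et al., 2017; Akimoto and Ollivier, 2013). That argument needs a step-shaped weight function, whereas a finite population gives a polynomial. Akimoto et al. (2012) prove convergence of a mean flow in which the radius adapts and tends to zero.

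Departures from gradient dynamics are known. Tournament selection can oscillate under noisy fitness (Goschin et al., 2011), and low-rank perturbations give non-conservative mean fields (Kaya and Hashemi, 2026). Learning dynamics in games can imitate arbitrary systems (Andrade et al., 2021). Our concern is where such behavior begins within the strongly convex class. We know of no earlier result on this threshold.

**Gaussian Analysis.** Lemma 2 is a variant of the second-order Poincaré inequality of Chatterjee (2009), proved through the Clark–Ocone approach of Privault and Torrisi (2013). Paouris and Valettas (2018) applied Ehrhard's inequality to the law of a convex function. We apply it jointly in the level and in the center of the Gaussian.

**Contributions in this work.**

1. **A sharp threshold for convergence.** Every rank rule converges globally up to condition number $c\sqrt d$ (Theorem 2). Convergence can fail at condition number $C\sqrt d$ (Corollary 1).
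2. **Arbitrary dynamics at the threshold scale.** Every continuous vector field on a ball can be imitated by a strongly convex objective with condition number $O(\sqrt d)$ (Theorem 3).
3. **The optimal smoothing bias.** The best possible $C_d$ has order $\sqrt d$. Measured by $\nabla f_\mu$, the bias has order $\mu L$ regardless of the dimension (Theorem 1, Proposition 1 and Corollary 2).

**Notations.** We write $\phi,\Phi$ for the standard normal density and distribution function, and $\phi_d$ for the density of $\xi\sim\mathcal N(0,I_d)$. The closed unit ball of $\mathbb R^n$ is $\mathbb B^n$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $w$. The class $\mathcal F_\kappa$ consists of the $C^2$ functions with $(L/\kappa)I\preceq\nabla^2f\preceq LI$. Positive steps are *admissible* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

**Paper organization.** Section 2 analyzes the mean direction, and Section 3 derives the guarantees. Section 4 gives the matching hard instances, and Section 5 concludes. The proofs are in the appendix.

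## 2 The mean direction of a rank rule

**Assumption 1.** The objective is $C^2$, with $\|\nabla^2f\|\le L$ and $f^*=\inf f>-\infty$.

Replacing $f(x)$ by $f(\mu x)/(\mu^2L)$ and $\eta_t$ by $\eta_t/\mu$ only rescales the iterates. In this section and in all proofs we therefore take $\mu=L=1$. Fix $x$, and let $Y=f(x+\xi)$ have distribution function $F$ and standard deviation $\sigma$.

**Lemma 1.** For any measurable $f$, the field $G$ is smooth, $\mathbb E\|g_t\|^2\le m\|w\|^2d$, and
$$G(x)=\mathbb E[W(U)\xi],\qquad W(u)=m\sum_{j=1}^m w_j\binom{m-1}{j-1}u^{j-1}(1-u)^{m-j}.$$
Here $U$ is uniform on $[0,1]$ and $F(Y-)\le U\le F(Y)$. The polynomial $\omega=W'$ is positive on $(0,1)$.

If two objectives order the $m$ candidates differently with probability $\pi$, then their mean directions differ by at most $2\|w\|\sqrt{m\pi}$.

**Remark 1.** Tang et al. state that the mean direction is the same for all $(m,k)$. It is the same for $k\ge m-1$, where $\omega\equiv4$, but not in general. On a linear objective its length is $2/\sqrt\pi$ for $(2,1)$ and $9/(4\sqrt\pi)$ for $(3,1)$. We do not use that statement.

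### 2.1 Alignment with the smoothed gradient

When the Hessian is bounded, a large variance already forces $Y$ to be nearly Gaussian.

**Lemma 2.** Let $\sigma>0$ and $Z=(Y-\mathbb EY)/\sigma$.

(i) We have $\sup_z|\mathbb P(Z\le z)-\Phi(z)|\le4/\sigma$.

(ii) $Z$ can be coupled with $N\sim\mathcal N(0,1)$ so that, for all $r\ge1$,
$$\mathbb P\left(|Z-N|>2r\sqrt{r/\sigma+r^2/\sigma^2}\right)\le6e^{-r^2/2}.$$

**Lemma 3.** For every $x$ there is a scalar $\theta\in[c,C]$ such that
$$\|\sigma G(x)-\theta\,\nabla f_\mu(x)\|\le C .$$

### 2.2 From convexity to a one-dimensional inequality

Lemma 3 says nothing about the direction of $G$ where $\|\nabla f_\mu\|=O(1)$, and convergence is decided in that region. We therefore study $G$ along lines.

Let $f\in\mathcal F_\kappa$ with $f^*=0$, and let $e$ be a unit vector. For $t>0$ define
$$F(s,t)=\mathbb P\big(f(x+se+\xi)\le t\big),\qquad u(s,t)=\Phi^{-1}(F(s,t)).$$
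We index levels by their normal score $z=u(0,t)$, and write $t=Q(z)$ for the inverse map. With all derivatives of $u$ evaluated at $(0,Q(z))$, put
$$b(z)=-u_s,\qquad H(z)=-u_{ss},\qquad \chi(z)=-\frac{u_{tt}}{u_t^2}=(\log Q')'(z).$$
The rank rule enters only through the weight $\rho(z)=\phi(z)^2\,\omega(\Phi(z))$.

**Lemma 4.** We have $|b|\le1$, $H\ge0$, $\chi\ge0$ and $(b')^2\le H\chi$. Moreover,
$$\langle G(x),e\rangle=\int\rho\,b\,dz,\qquad \langle\nabla G(x)e,e\rangle=\int\rho H\,dz-\frac12\int\rho'b^2\,dz. \tag{1}$$

The function $\chi$ measures how far $Q$ is from the affine quantile map of a Gaussian variable. The next lemma shows that $\chi$ is small when $\kappa\ll\sqrt d$, including in the extreme lower tail.

**Lemma 5.** For every $\epsilon\in(0,1/6]$ and $z_1\ge0$ there is $c_0=c_0(\epsilon,z_1)>0$ with the following property. If $\kappa\le c_0\sqrt d$, then for every $x$ some $z_*\ge z_1$ satisfies
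$$\chi(z)\le\epsilon(1+|z|)\ \text{ for }z\le-z_*,\qquad \int_{-z_*}^{z_*}\chi\le12\epsilon,\qquad \int_{z_*}^\infty\chi\,e^{-z^2}dz\le\epsilon. \tag{2}$$

**Lemma 6.** Let $\kappa\le c\sqrt d$. For every $x$ and every unit vector $e$,
$$\langle G(x),e\rangle=0\quad\Longrightarrow\quad\langle\nabla G(x)e,e\rangle>0 .$$

**Discussion on Lemma 6.** The number $b(z)$ records how strongly the level with score $z$ favors the direction $-e$. When $\langle G,e\rangle=0$, these preferences average to zero, so the last term in (1) can be harmful only if different levels disagree. The inequality $(b')^2\le H\chi$ shows that any disagreement creates a stabilizing curvature $H$. When $\chi$ is small, the curvature wins. The conclusion of the lemma is the derivative test for strict pseudomonotonicity (Karamardian et al., 1993).

## 3 ZO-RankSGD with a fixed smoothing parameter

### 3.1 Theoretical guarantee for non-convex objectives

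**Theorem 1.** Let Assumption 1 hold, and run any rank rule with a constant step $\eta$. Put $E_T=\frac{\Delta}{\eta T}+\eta Ld$. With $\Delta=f_\mu(x_0)-f^*$,
$$\mathbb E\min_{t<T}\|\nabla f_\mu(x_t)\|\le C\Big(\mu L+E_T+\sqrt{\sqrt d\,\mu L\,E_T}\Big). \tag{3}$$
With $\Delta=f(x_0)-f^*$,
$$\mathbb E\min_{t<T}\|\nabla f(x_t)\|\le C\big(\sqrt d\,\mu L+E_T\big). \tag{4}$$

Thus the factor $\sqrt d$ comes from smoothing. Replacing values by ranks adds a bias of only $O(\mu L)$.

### 3.2 Global convergence below the threshold

**Theorem 2.** For every rank rule there is $c>0$ such that the following holds for all $d$, all $\mu>0$ and all $f\in\mathcal F_\kappa$ with $\kappa\le c\sqrt d$. The field $G$ has exactly one zero $x_w$, and
$$\langle G(x),x-x_w\rangle>0\qquad\text{for all }x\ne x_w .$$
For every $x_0$ and all admissible steps, $x_t\to x_w$ almost surely. The limit satisfies $\|\nabla f_\mu(x_w)\|\le C\mu L$.

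**Effect of $m$ and $k$.** For $k\ge m-1$ we have $\omega\equiv4$ and $m\|w\|^2\le4$. The constants in our theorems can then be taken independent of $m$. In particular, fully ranking a larger batch does not move the threshold.

**How to choose $\mu$.** Two candidates lie about $\mu\sqrt{2d}$ apart. If the judge needs them to be a distance $r$ apart, then (4) gives accuracy $O(Lr)$ in every dimension. The threshold in Theorem 2 does not involve $\mu$, so no fixed radius improves it in the worst case.

## 4 Hard instances

### 4.1 The factor $\sqrt d$ in the bias

**Proposition 1.** There is an absolute constant $c>0$ such that the following holds whenever $d\ge12$ and $mT\le e^{d/4}$. For every rank rule, starting point and step sequence, some $f\in\mathcal F_3$ with $f(0)-f^*\le\mu^2Ld$ satisfies
$$\mathbb E\min_{t<T}\|\nabla f(x_t)\|\ge c\sqrt d\,\mu L .$$

The choice $x_0=0$, $\eta=\mu/d$, $T=d^2$ makes $E_T=O(\mu L)$. Hence neither (4) nor Theorem 1 of Tang et al. can hold with a bias $o(\sqrt d)\,\mu L$.

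### 4.2 Arbitrary dynamics on strongly convex objectives

Write $x=(y,z,z')\in\mathbb R^n\times\mathbb R^2\times\mathbb R^{d-n-2}$, and split $G=(G_y,G_z,G_{z'})$ in the same way.

**Theorem 3.** Fix a rank rule, a continuous field $v:\mathbb B^n\to\mathbb R^n$ and $\delta>0$. There are $C,R,\beta,\lambda>0$, depending only on these data, with the following property. For all $d\ge n+2$ and $\mu,L>0$, there is a $C^\infty$ objective $f\in\mathcal F_{C\sqrt d}$ such that, on the set
$$\mathcal S=\{\|y\|\le R\mu,\ \|z\|\le\beta\mu,\ \|z'\|\le\mu\sqrt d\},$$

(i) $\big\|-\lambda^{-1}G_y(x)-v\big(y/(R\mu)\big)\big\|\le\delta$;

(ii) $\langle G_z,z\rangle>0$ when $\|z\|=\beta\mu$, and $\langle G_{z'},z'\rangle>0$ when $z'\ne0$.

By (ii), the mean flow $\dot x=-G(x)$ keeps $z$ and $z'$ confined. By (i), the variable $y$ meanwhile follows $v$, up to rescaling and the error $\delta$.

The sublevel sets of $f$ are long tubes around the subspace $z=0$, and each tube widens slightly in its own direction. The rank rule averages these directions with weights that change with $y$. We choose the directions so that this average reproduces $v$. The coordinates $z'$ carry curvature of order $1/\kappa$, so they add noise of order $\sqrt d/\kappa$ to each value. Above the threshold, that noise rarely changes the ranking.

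**Corollary 1.** For every rank rule there is $C$ such that the following holds for all $d\ge4$ and $\mu>0$. There is $f\in\mathcal F_{C\sqrt d}$ on which, for every $x_0$ and all admissible steps, the iterates fail to converge with positive probability. On that event, two coordinates eventually stay in an annulus and wind around it infinitely often. The probability is at least $0.99$ if $x_0$ lies in a certain nonempty open set and $\sum\eta_t^2$ is small enough.

Together with Theorem 2, this places the threshold for guaranteed convergence at $\kappa=\Theta(\sqrt d)$.

**Corollary 2.** For every rank rule and every $d\ge3$, there are a strongly convex $L$-smooth $f$ and a point $x_0$ such that, with $\eta=\mu T^{-2/3}$,
$$\liminf_{T\to\infty}\mathbb E\min_{t<T}\|\nabla f_\mu(x_t)\|\ge c\mu L .$$
Since $E_T\to0$ here, the term $\mu L$ in (3) is optimal.

## 5 Conclusion

At a fixed radius, ZO-RankSGD has bias $\Theta(\sqrt d\,\mu L)$, of which only $\Theta(\mu L)$ is due to ranking. On strongly convex objectives, it is guaranteed to converge up to condition numbers of order $\sqrt d$ and no further.

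Our constants are not explicit, and the speed $\lambda$ in Theorem 3 may be very small. The results concern the basic update, and do not cover the line search of Tang et al. or an adaptive radius. The dependence of the threshold on $m$ and $k$ when $k<m-1$ remains open.

# Appendix

## A An expression for the mean direction

**Proof of Lemma 1.** Let $Y_i=f(x+\xi_i)$. Take independent uniform variables $V_i$, and set
$$U_i=F(Y_i-)+V_i\big(F(Y_i)-F(Y_i-)\big).$$
The $U_i$ are independent and uniform. Sorting them sorts the candidates with random tie-breaking. Given $(\xi_1,U_1)$, the rank of the first candidate is $1+\mathrm{Bin}(m-1,U_1)$, which gives the formula for $G$. Differentiating $W$ gives
$$\omega(u)=m(m-1)\sum_{j=1}^{m-1}(w_{j+1}-w_j)\binom{m-2}{j-1}u^{j-1}(1-u)^{m-1-j},$$
which is positive on $(0,1)$.

If we integrate over the candidates $x+\xi_i$ themselves, their order does not depend on $x$. Differentiation under the integral then shows that $G$ is smooth.

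Finally, for a unit vector $e$ and any ordering, $\langle g_t,e\rangle^2\le\|w\|^2\sum_i\langle\xi_i,e\rangle^2$. Summing over a basis gives the moment bound. Applying Cauchy–Schwarz on the event that two orderings differ gives the last claim. ∎

## B Deferred proofs

### B.1 Proofs for Section 2

**Proof of Lemma 2.** Write $\xi=B_1$ for a Brownian motion $B$, and let $v_t=\mathbb E[\nabla f(x+B_1)\mid B_t]$. This is a $1$-Lipschitz function of $B_t$. The Clark–Ocone formula gives
$$Y-\mathbb EY=\int_0^1\langle v_t,dB_t\rangle,\qquad \sigma^2=\int_0^1\mathbb E\|v_t\|^2dt .$$

(i) Let $h$ be $C^1$ with bounded derivative. The same formula for $h(Y)$, together with the Itô isometry, gives
$$\mathbb E[(Y-\mathbb EY)h(Y)]=\mathbb E[h'(Y)\,\Xi],\qquad \Xi=\int_0^1\langle v_1,v_t\rangle dt .$$
In particular $\mathbb E\Xi=\sigma^2$. Conditioning on $B_t$ and applying the Gaussian Poincaré inequality twice,
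$$\operatorname{Var}\langle v_1,v_t\rangle\le(1-t)\mathbb E\|v_t\|^2+\operatorname{Var}\|v_t\|^2\le(1+3t)\,\mathbb E\|v_t\|^2 .$$
Hence $\|\Xi-\sigma^2\|_{L^2}\le2\int_0^1(\mathbb E\|v_t\|^2)^{1/2}dt\le2\sigma$.

For continuous $\varphi:\mathbb R\to[0,1]$, Stein's equation $h'(z)-zh(z)=\varphi(z)-\mathbb E\varphi(N)$ has a solution with $|h'|\le2$ (Chen et al., 2011). Therefore
$$|\mathbb E\varphi(Z)-\mathbb E\varphi(N)|=\big|\mathbb E[h'(Z)(1-\Xi/\sigma^2)]\big|\le4/\sigma .$$
Let $\varphi$ decrease to the indicator of a half-line.

(ii) Put $A=\int_0^1\|v_t\|^2dt$. The functional $\sqrt A$ is $1$-Lipschitz in the Cameron–Martin norm, and $\mathbb EA=\sigma^2$. So $\operatorname{Var}\sqrt A\le1$ and $|\mathbb E\sqrt A-\sigma|\le1$. By Gaussian concentration, $|\sqrt A-\sigma|\le1+r$ except with probability $2e^{-r^2/2}$. On that event $|A-\sigma^2|\le D$, where $D=4r(\sigma+r)$.

By the Dambis–Dubins–Schwarz theorem, $Y-\mathbb EY=\tilde B_A$ for a real Brownian motion $\tilde B$. Put $N=\tilde B_{\sigma^2}/\sigma$. The reflection principle gives
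$$\mathbb P\Big(\sup_{a\ge0,\ |a-\sigma^2|\le D}|\tilde B_a-\tilde B_{\sigma^2}|>r\sqrt D\Big)\le4e^{-r^2/2}.$$
A union bound finishes the proof. ∎

**Proof of Lemma 3.** If $\sigma=0$, then $f$ is constant and there is nothing to prove. Otherwise let $\bar\omega=\max_{[0,1]}\omega$.

Lemma 2(i) gives $|U-\Phi(Z)|\le4/\sigma$. Every scalar random variable $X$ satisfies $\|\mathbb E[X\xi]\|\le\|X\|_{L^2}$, so
$$\big\|G(x)-\mathbb E[W(\Phi(Z))\xi]\big\|\le4\bar\omega/\sigma .$$
Gaussian integration by parts gives
$$\sigma\,\mathbb E[W(\Phi(Z))\xi]=\mathbb E[J\,\nabla f(x+\xi)],\qquad J=\omega(\Phi(Z))\phi(Z)\in[0,\bar\omega].$$
Let $\theta=\mathbb EJ$. Chebyshev's inequality gives $\theta\ge\frac34\min_{|z|\le2}\omega(\Phi(z))\phi(z)>0$.

For a unit vector $e$, the variable $\partial_ef(x+\xi)$ has mean $\partial_ef_\mu(x)$. Its variance is at most $1$ by the Poincaré inequality. So the last expectation is within $\bar\omega$ of $\theta\nabla f_\mu(x)$, and the total error is at most $5\bar\omega$. ∎

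**Proof of Lemma 4.** Let $x_{\min}$ minimize $f$. For a unit vector $\vartheta$, let $r_\vartheta(t)>0$ solve $f(x_{\min}+r\vartheta)=t$. In polar coordinates,
$$F(s,t)=\int_{S^{d-1}}\Psi_\vartheta(r_\vartheta(t))\,d\vartheta,\qquad \Psi_\vartheta(r)=r^d\int_0^1a^{d-1}\phi_d(x_{\min}+ra\vartheta-x-se)\,da. \tag{5}$$
Thus $F$ is $C^2$ for $t>0$, with $0<F<1$ and $F_t>0$.

Ehrhard's inequality (1983) states that $K\mapsto\Phi^{-1}(\mathbb P(\xi\in K))$ is concave under Minkowski combinations of convex sets. Since $f$ is convex, it follows that $u$ is jointly concave in $(s,t)$. Hence $H,\chi\ge0$, and
$$(b')^2=u_{st}^2/u_t^2\le u_{ss}u_{tt}/u_t^2=H\chi .$$

Write $\xi_e=\langle\xi,e\rangle$. At $s=0$ and $t=Q(z)$,
$$F_s=\mathbb E[\xi_e\mathbf 1_{Y\le t}]=-\phi\,b,\qquad F_{ss}=\mathbb E[(\xi_e^2-1)\mathbf 1_{Y\le t}]=-\phi\,(H+zb^2). \tag{6}$$
Among sets of probability $\Phi(z)$, a half-space maximizes the absolute value of the first expectation. Therefore $|b|\le1$.

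The identity
$$W(F(Y))=W(1)-\int\mathbf 1_{Y\le Q(z)}\,\omega(\Phi(z))\phi(z)\,dz \tag{7}$$
and (6) give the first formula in (1).

For the second formula, write
$$\langle G(x+se),e\rangle=\int W\big(F(s,f(y))\big)\,\partial_s\phi_d(y-x-se)\,dy .$$
Since $F_s$ is bounded, we may differentiate under the integral:
$$\langle\nabla G(x)e,e\rangle=\mathbb E[W(F(Y))(\xi_e^2-1)]+\mathbb E[\omega(F(Y))F_s(0,Y)\,\xi_e].$$
By (6) and (7), the first term is $\int\rho\,(H+zb^2)$. In particular $\int\rho H<\infty$.

The finite signed measure $\mathbb E[\xi_e;Y\in dt]$ has distribution function $F_s(0,\cdot)$. So the second term is
$$\frac12\int\omega(\Phi)\,d(\phi^2b^2)=-\frac12\int\omega'(\Phi)\phi^3b^2\,dz .$$
Add the two terms and use $\rho'=-2z\rho+\omega'(\Phi)\phi^3$. ∎

**Proof of Lemma 5.** *Step 1: moderate scores.* Integration by parts gives $\mathbb E[Y(\|\xi\|^2-d)]=\mathbb E\operatorname{tr}\nabla^2f(x+\xi)\ge d/\kappa$. By Cauchy–Schwarz,
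$$\sigma\ge\sqrt{d/2}\,/\kappa\ge1/(\sqrt2\,c_0). \tag{8}$$

Let $q=(Q-\mathbb EY)/\sigma$, which is convex because $\chi\ge0$. For $\delta\in(0,1]$ put $r=1+|z|+\sqrt{2\log(16/\delta)}$. Then
$$6e^{-r^2/2}\le\delta\,\phi(1+|z|)\le|\Phi(z\pm\delta)-\Phi(z)|,$$
so Lemma 2(ii) gives
$$|q(z)-z|\le\delta+2r\sqrt{r/\sigma+r^2/\sigma^2}. \tag{9}$$

Take $\delta=\epsilon/2$. By (9), there is $c_1=c_1(\epsilon)\in(0,1]$ such that $|q(z)-z|\le\epsilon(1+|z|)$ whenever $1+|z|\le4c_1\sigma$. Set $z_*=c_1\sigma$. By (8), a small $c_0$ makes $z_*$ as large as we wish. In particular we may assume $z_*\ge\max\{1,z_1\}$.

For $|z|\le z_*$, convexity places $q'(z)$ between the backward and forward difference quotients with increment $1+|z|$. This gives $|q'(z)-1|\le3\epsilon$. Hence
$$\int_{-z_*}^{z_*}\chi=\log\frac{q'(z_*)}{q'(-z_*)}\le\log\frac{1+3\epsilon}{1-3\epsilon}\le12\epsilon .$$

*Step 2: the upper tail.* Since $\sigma\ge1$, (9) with $\delta=1$ gives $|q(z)|=O(1+z^2)$. By convexity, $q'(z)\le C_1(1+z)$ for $z\ge0$, with an absolute constant $C_1$. Also $q'(z_*)\ge1/2$. By Fubini's theorem,
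$$\int_{z_*}^\infty\chi\,e^{-z^2}dz=\int_{z_*}^\infty2ze^{-z^2}\log\frac{q'(z)}{q'(z_*)}\,dz\le\int_{z_*}^\infty2ze^{-z^2}\log\big(2C_1(1+z)\big)dz .$$
This is at most $\epsilon$ once $z_*$ is large.

*Step 3: an estimate at every level.* Let $\ell(t)=\log F(0,t)$. We claim that
$$-\ell''\le76\,\frac{\kappa^2}{d}\,\big(1+\ell'^2\big)\qquad\text{for all }t>0. \tag{10}$$

We use a standard fact about an integral of positive functions. The derivative of its logarithm is a weighted average of their logarithmic derivatives. The second derivative of its logarithm is at least the corresponding weighted average, the difference being a variance. Applied to the inner integral in (5), this gives $(\log\Psi_\vartheta)''\ge-d/r^2-1$.

Put $\varphi(r)=f(x_{\min}+r\vartheta)$. At $r=r_\vartheta(t)$, convexity gives $r\varphi'\ge t$, strong convexity gives $\varphi'^2\ge2t/\kappa$, and smoothness gives $\varphi''\le1$. So the increasing function $\ell_\vartheta(t)=\log\Psi_\vartheta(r_\vartheta(t))$ satisfies
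$$\ell_\vartheta''=\frac{(\log\Psi_\vartheta)''-\ell_\vartheta'\varphi''}{\varphi'^2}\ge-\frac d{t^2}-\frac{\kappa(1+\ell_\vartheta')}{2t}.$$
Applying the same fact to the outer integral in (5) gives
$$-\ell''\le\frac d{t^2}+\frac{\kappa(1+\ell')}{2t}. \tag{11}$$
If $t\ge d/(4\kappa)$, the right side is at most $(18+2\ell')\kappa^2/d$, and (10) follows.

Now let $t<d/(4\kappa)$. The convex set $K=\{\xi:f(x+\xi)\le t\}$ lies in a ball of radius $\sqrt{2\kappa t}$, and $\|\nabla f(x+\xi)\|\le\sqrt{2t}$ on $K$. Let $\bar\xi=\mathbb E[\xi\mid K]\in K$. The divergence theorem for the field $(\xi-\bar\xi)\phi_d(\xi)$, followed by the coarea formula, gives
$$F\cdot\big(d-\mathbb E[\|\xi-\bar\xi\|^2\mid K]\big)\le2\sqrt{2\kappa t}\int_{\partial K}\phi_d\le4t\sqrt\kappa\,F_t .$$
The conditional expectation is at most $2\kappa t\le d/2$. Hence $t\ell'\ge d/(8\sqrt\kappa)$, and in particular $\ell'\ge1/2$. Substituting these bounds in (11) gives $-\ell''\le(64\kappa+12\kappa^{3/2})\ell'^2/d$. This proves (10).

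*Step 4: the lower tail.* The function $M=\phi/\Phi$ is decreasing, and $|z|\le M(z)\le1+|z|$ for $z\le0$. At $t=Q(z)$,
$$\ell'=Mu_t=M/Q',\qquad \ell''=M'u_t^2+Mu_{tt}\le-\chi\,\ell'^2/M .$$
For $z\le-z_*$, convexity and Step 1 give $Q'(z)\le2\sigma$. Thus $\ell'\ge z_*/(2\sigma)=c_1/2$. By (10),
$$\chi(z)\le(1+|z|)\cdot76\,c_0^2\,(1+4/c_1^2).$$
Since $c_1$ depends only on $\epsilon$, this is at most $\epsilon(1+|z|)$ for small $c_0$. ∎

**Proof of Lemma 6.** Suppose $\omega$ vanishes to orders $j_0,j_1\ge0$ at $0$ and $1$. Then $\rho'/\rho\sim(2+j_0)|z|$ as $z\to-\infty$, and $\rho'/\rho\sim-(2+j_1)z$ as $z\to\infty$. Fix $z_1\ge0$ with $\rho'\le0$ on $[z_1,\infty)$, and put
$$S(z)=\int_{-\infty}^z(1+|y|)\rho(y)\,dy .$$
L'Hôpital's rule and continuity give
$$c\rho\le S\le C\rho\ \text{ and }\ \rho'\le CS'\quad\text{on }(-\infty,z_1],\qquad \int_z^\infty\rho\le C\rho(z)\quad\text{for }z\ge z_1. \tag{12}$$

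Apply Lemma 5 with this $z_1$ and an $\epsilon$ to be chosen. The constants below do not depend on $\epsilon$. Let $\mathcal H=\int\rho H$. By hypothesis and (1), $\int\rho b=0$.

We first bound $b(z_1)$. Since $\rho\le Ce^{-z^2}$, (2) gives $\int\rho\chi\le C\epsilon$. We also have $b(z_1)\int\rho=\int\rho\,(b(z_1)-b)$. By Fubini's theorem, (12) and Lemma 4,
$$|b(z_1)|\le C\int\rho\,|b'|\le C\int\rho\sqrt{H\chi}\le C\sqrt{\epsilon\mathcal H}. \tag{13}$$

Next we prove a Hardy inequality on $(-\infty,z_1]$. There $S$ is increasing and $1+|y|\le CS'/S$. So (2) gives
$$\int_z^{z_1}\frac{\chi}{\sqrt S}\le\frac{12\epsilon}{\sqrt{S(z)}}+C\epsilon\int_z^{z_1}\frac{S'}{S^{3/2}}\le\frac{C\epsilon}{\sqrt{S(z)}}.$$
By $|b'|\le\sqrt{H\chi}$ and Cauchy–Schwarz,
$$(b(z)-b(z_1))^2\le\frac{C\epsilon}{\sqrt{S(z)}}\int_z^{z_1}H\sqrt S .$$
Multiply by $S'(z)$, integrate, and exchange the two integrals. Since $\int_{-\infty}^yS'/\sqrt S=2\sqrt{S(y)}$, we obtain
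$$\int_{-\infty}^{z_1}S'\,(b-b(z_1))^2\le C\epsilon\int_{-\infty}^{z_1}HS\le C\epsilon\mathcal H. \tag{14}$$

Combining (12), (13) and (14),
$$\int\rho'b^2\le C\int_{-\infty}^{z_1}S'b^2\le C\epsilon\mathcal H .$$
Choose $\epsilon$ with $C\epsilon\le1$. Then (1) gives $\langle\nabla G(x)e,e\rangle\ge\mathcal H/2$.

It remains to exclude $\mathcal H=0$. In that case $H\equiv0$, so $b'\equiv0$, and $\int\rho b=0$ forces $b\equiv0$. By (6), $\mathbb E[(\xi_e^2-1)\mathbf 1_{Y>t}]=0$ for all $t>0$. Integrating over $t$ gives $\mathbb E[(\xi_e^2-1)Y]=0$. This is impossible, since that expectation equals $\mathbb E\,\partial_e^2f(x+\xi)\ge1/\kappa$. ∎

### B.2 Proofs for Section 3

**Proof of Theorem 1.** Write $a(x)=\|\nabla f_\mu(x)\|$. Two applications of the Poincaré inequality give $\sigma^2\le\mathbb E\|\nabla f(x+\xi)\|^2\le a^2+d$. By Lemma 3, there is $A$, depending only on $w$, such that
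$$\langle\nabla f_\mu,G\rangle\ge c\,\psi(a)\quad\text{whenever }a\ge A,\qquad\text{where }\psi(a)=\frac{a^2}{\sqrt{a^2+d}}.$$

Let $\tau$ be the first $t$ with $a(x_t)<A$. The function $f_\mu$ is $1$-smooth and at least $f^*$. Summing its descent inequality up to time $\min\{\tau,T\}$ gives
$$c\eta\,\mathbb E\sum_{t<\min\{\tau,T\}}\psi(a(x_t))\le\Delta+C\eta^2dT .$$
Put $X=\mathbf 1_{\tau\ge T}\min_{t<T}a(x_t)$. Since $\psi$ is increasing, $\mathbb E\psi(X)\le CE_T$.

The inequality $X^2\le\psi(X)(X+\sqrt d)$ implies $X\le\psi(X)+(\sqrt d\,\psi(X))^{1/2}$. Now (3) follows from Jensen's inequality and $\min_{t<T}a(x_t)\le A+X$.

For (4), suppose first that $f(x_0)-f^*\le d$. Then $\|\nabla f(x_0)\|\le\sqrt{2d}$, and we are done. Otherwise $f_\mu(x_0)-f^*\le\frac32(f(x_0)-f^*)$, because $f_\mu\le f+d/2$. In that case combine (3) with $\|\nabla f-\nabla f_\mu\|\le\sqrt d$ and the AM–GM inequality. ∎

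**Proof of Theorem 2.** Let $x_\mu$ minimize $f_\mu$. Lemma 3 and strong convexity give
$$\sigma\langle G(x),x-x_\mu\rangle\ge c\|x-x_\mu\|^2/\kappa-C\|x-x_\mu\| .$$
So $G$ points outward on a large sphere, and Brouwer's theorem provides a zero $x_w$. Lemma 3 also gives $\|\nabla f_\mu(x_w)\|\le C$.

For a unit vector $e$, the function $s\mapsto\langle G(x_w+se),e\rangle$ vanishes at $0$. By Lemma 6, its derivative is positive at each of its zeros. It is therefore positive for all $s>0$. This proves the displayed inequality and the uniqueness of $x_w$.

Finally,
$$\mathbb E\big[\|x_t-x_w\|^2\mid x_{t-1}\big]\le\|x_{t-1}-x_w\|^2-2\eta_t\langle G(x_{t-1}),x_{t-1}-x_w\rangle+Cd\,\eta_t^2 .$$
Since $\sum\eta_t^2<\infty$, supermartingale convergence (Robbins and Siegmund, 1971) gives two facts almost surely: $\|x_t-x_w\|$ converges, and $\sum\eta_t\langle G(x_{t-1}),x_{t-1}-x_w\rangle<\infty$. If the limit were positive, the iterates would eventually stay in a compact annulus on which the inner product has a positive minimum. That would contradict $\sum\eta_t=\infty$. ∎

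### B.3 Proofs for Section 4

**Proof of Proposition 1.** Let $r=\sqrt d/4$. Fix a smooth function $\psi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. For a unit vector $e$ define
$$f_e(x)=\tfrac13\|x\|^2-\beta r\langle e,x\rangle\,\psi(\|x\|^2/r^2).$$
For a small absolute constant $\beta\le1/3$, the Hessian of the second term has norm at most $1/3$. Then $f_e\in\mathcal F_3$, its minimizer is $\frac32\beta re$, and $f_e(0)-f_e^*\le d$.

Wherever the iterate is, a candidate lands in $r\mathbb B^d$ with probability at most $(2\pi)^{-d/2}\operatorname{vol}(r\mathbb B^d)\le\exp(-d/2)$. Choose $e$ uniformly at random. Except with probability $mT\exp(-d/2)$, the run on $f_e$ coincides with the run on $\frac13\|x\|^2$, which is independent of $e$.

A fixed point lies within $\frac34\beta r$ of the minimizer only if its angle with $e$ is at most $\pi/6$. By the spherical cap bound, this has probability at most $\exp(-3d/8)$.

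The total failure probability is at most $\exp(-d/4)+\exp(-d/8)<1/2$. Outside the failure event, strong convexity gives $\|\nabla f_e(x_t)\|\ge\beta r/4$ for all $t<T$. Averaging over $e$ gives the claim for some $e$. ∎

**Proof of Theorem 3.** Until Step 4 we work in $\mathbb R^{n+2}$, with coordinates $(y,z)$.

*Step 1: the mean direction for slowly varying tubes.* Let $\zeta\sim\mathcal N(0,I_2)$ and $\|z\|\le1$. Denote by $\Gamma_z$ and $\gamma_z$ the distribution function and density of $\|z+\zeta\|$. Polar coordinates show that $\gamma_z(s)$ is bounded and jointly continuous on $\mathbb B^2\times\mathbb R$. Put $\varrho_z=\gamma_z^2\,\omega(\Gamma_z)$ and $\varrho=\varrho_0$, so that
$$\varrho(s)=s^2e^{-s^2}\,\omega(1-e^{-s^2/2})\qquad(s\ge0).$$

Take $p\in C_c^\infty((0,\infty);\mathbb R^n)$ with $\|p'\|_\infty\le1/6$, and take $\nu\in[0,1]$. Let $\psi:\mathbb R^n\to[0,1]$ be smooth, equal to $1$ near $2\mathbb B^n$, and supported in $3\mathbb B^n$. Define
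$$h(t,X)=t+\psi(X)\big(\langle p(t),X\rangle-\nu\|X\|^2\big).$$
Since $\partial_th\in[1/2,3/2]$, the map $h(\cdot,X)$ has an inverse $\Theta(\cdot,X)$, and $\Theta$ is smooth and Lipschitz. Our first objective is
$$f^\epsilon(y,z)=\Theta(\|z\|,\epsilon y).$$

At the point $(X/\epsilon,z)$, the value $Y$ of a candidate has distribution function
$$F(t)=\mathbb E\,\Gamma_z\big(h(t,X+\epsilon\xi')\big),\qquad \xi'\sim\mathcal N(0,I_n).$$
This function is $C^1$ with bounded derivative, so ties have probability zero. Lemma 1 and Gaussian integration by parts give
$$G_y=\mathbb E\big[\omega(F(Y))F'(Y)\nabla_yf^\epsilon\big],\qquad G_z=\mathbb E[W(F(Y))\zeta],$$
where $\nabla_yf^\epsilon=-\epsilon\nabla_Xh/\partial_th$ is evaluated at the candidate.

By dominated convergence, $G_y/\epsilon$ and $G_z$ extend continuously to $(\epsilon,X,z)\in[0,1]\times\mathbb B^n\times\mathbb B^2$. Hence, uniformly as $\epsilon\to0$,
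$$-G_y/\epsilon\to V(X,z):=\int\varrho_z(s)\,\nabla_Xh(\Theta(s,X),X)\,ds, \tag{15}$$
$$G_z\to\mathbb E\big[W(\Gamma_z(\|z+\zeta\|))\,\zeta\big]. \tag{16}$$
Pairing $\zeta$ with $-\zeta$ shows that the limit in (16) has positive inner product with $z$ when $z\ne0$.

The field $V$ is jointly continuous in $(\nu,X,z)$. Let $\Pi$ be a primitive of $\varrho$. At $\nu=0$ and $z=0$, substituting $s=h(t,X)$ and integrating by parts turns $V$ into
$$V_p(X)=-\int p'(t)\,\Pi\big(t+\langle p(t),X\rangle\big)\,dt. \tag{17}$$

*Step 2: choosing $p$.* Let $\mathcal P_N$ be the space of polynomial vector fields on $\mathbb R^n$ of degree at most $N$. We show that every $P\in\mathcal P_N$ is a uniform limit on $\mathbb B^n$ of positive multiples of fields $V_p$. The argument follows the pattern of needle variations in optimal control.

First, for each $j\ge1$, the derivative $\varrho^{(j)}$ takes both signs on $(0,\infty)$. This follows by induction, starting from $\varrho(0)=0$. Indeed, $\varrho^{(j-1)}$ is analytic and nonzero, has a zero in $[0,\infty)$, and tends to $0$ at infinity.

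The Taylor polynomial of (17) at $X=0$ is
$$\mathcal M(p)(X)=-\sum_{j=0}^N\frac1{j!}\int p'(t)\langle p(t),X\rangle^j\,\Pi^{(j)}(t)\,dt .$$
The map $\mathcal M$ is additive over functions with disjoint supports.

Consider a bump $p(t)=\ell((t-t_0)/a)$, where $t_0>0$ and $\ell\in C_c^\infty((-1,1);\mathbb R^n)$ is even. After the substitution $t=t_0+au$, the vector $\mathcal M(p)$ extends smoothly in $a$ across $a=0$. It vanishes there, because the integrand is then odd. Its derivative at $a=0$ is
$$A(t_0,\ell)(X)=-\sum_{j=0}^N\frac{\varrho^{(j)}(t_0)}{j!}\int_{-1}^1u\,\ell'(u)\langle\ell(u),X\rangle^jdu .$$

We claim that the vectors $A(t_0,\ell)$ generate $\mathcal P_N$ as a convex cone. If not, some nonzero linear functional $\Lambda$ is nonnegative on all of them. Define polynomial one-forms on $\mathbb R^n$ by
$$\alpha_j(q)[\dot q]=\Lambda\big(X\mapsto\dot q\,\langle q,X\rangle^j/j!\big),\qquad \alpha^t=\sum_{j=0}^N\varrho^{(j)}(t)\,\alpha_j .$$
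Integration by parts gives
$$0\le\Lambda A(t,\ell)=\int_{-1}^1\Big(\int_{\ell|_{[-1,u]}}\alpha^t\Big)du .$$

Let $\pi:[0,1]\to\mathbb R^n$ be any smooth path with $\pi(0)=0$. Take $\ell=\pi\circ\vartheta$, where $\vartheta$ is an even cutoff increasing to $1$ on $(-1,1)$. In the limit we get $\int_\pi\alpha^t\ge0$. Applying this to loops in both orientations shows that $\alpha^t$ is exact. Its primitive vanishing at $0$ is nonnegative, and equals
$$\sum_j\varrho^{(j)}(t)\,\Omega_j(q),\qquad \Omega_j(q)=\frac{\alpha_j(q)[q]}{j+1}.$$
Comparing homogeneous parts gives $\alpha_j=d\Omega_j$.

The fields $\dot q\langle q,X\rangle^j$ span $\mathcal P_N$, so some $\alpha_j$ is nonzero. Take the least such $j$. Then $\Omega_j\ne0$, and letting $q\to0$ along rays gives $\varrho^{(j)}(t)\Omega_j\ge0$ for all $t>0$. For $j=0$ this is impossible, since $\Omega_0$ is linear and $\varrho>0$. For $j\ge1$ it is impossible, since $\varrho^{(j)}$ takes both signs. The claim follows.

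Choose finitely many vectors $A_i=A(t_i,\ell_i)$ that generate $\mathcal P_N$ as a cone. This property survives small perturbations, so we may take the $t_i$ distinct. Writing $-\sum A_i$ as a nonnegative combination gives numbers $a_i^0>0$ with $\sum a_i^0A_i=0$.

Let $a$ range over a compact neighborhood of $a^0$ in the open positive orthant, and put
$$p_{s,a}(t)=\sum_i\ell_i\Big(\frac{t-t_i}{sa_i}\Big).$$
For small $s>0$, the bumps have disjoint supports in $(0,\infty)$. As $s\to0$, the map $a\mapsto s^{-1}\mathcal M(p_{s,a})$ converges in $C^1$ to $a\mapsto\sum a_iA_i$. This linear map is surjective and vanishes at $a^0$. By the inverse function theorem, for one fixed small $s$ the vectors $\mathcal M(p_{s,a})$ cover a neighborhood of $0$. This family of functions $p_{s,a}$ is bounded in $C^1$ and has a common compact support.

Write $P=\sum_jP_j$ in homogeneous parts. For a small constant $b_0>0$ and every $\theta\in(0,1]$, the family contains some $p_\theta$ with
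$$\mathcal M(p_\theta)=b_0\sum_j\theta^{N-j}P_j .$$
Multiplying $p$ by $\theta$ multiplies the degree-$j$ part of $\mathcal M(p)$ by $\theta^{j+1}$. So Taylor's theorem in (17) gives
$$V_{\theta p_\theta}=b_0\theta^{N+1}P+O(\theta^{N+2})\qquad\text{uniformly on }\mathbb B^n .$$
For small $\theta$ we also have $\|\theta p_\theta'\|_\infty\le1/6$. This proves the approximation.

Polynomials are dense in the continuous fields on $\mathbb B^n$. We can therefore fix $p$ and $\lambda_0>0$, and then small $\nu,\beta\in(0,1]$, so that
$$\|V(X,z)/\lambda_0-v(X)\|\le\delta/2\qquad(\|X\|\le1,\ \|z\|\le\beta).$$

*Step 3: making the objective strongly convex.* Set $R=1/\epsilon$, $\lambda=\epsilon\lambda_0$ and $\mathcal S_0=\{\|y\|\le R,\ \|z\|\le\beta\}$. By (15) and (16), there is $c_2>0$ with the following property for all small $\epsilon$. Every field within $c_2\epsilon$ of the mean direction of $f^\epsilon$ satisfies (i) and the first half of (ii) on $\mathcal S_0$.

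By Lemma 1, we may therefore replace $f^\epsilon$ by any objective that changes the ranking with probability at most
$$\pi_0=\frac{c_2^2\epsilon^2}{4m\|w\|^2}.$$
Fix $\epsilon\le1$ so small that also $m\,\mathbb P(\|\xi\|>1/\epsilon)\le\pi_0/3$, where $\xi\sim\mathcal N(0,I_{n+2})$. Then, from any point of $\mathcal S_0$, all candidates lie in $\mathcal K=\{\|y\|\le2R,\ \|z\|\le2R\}$ except with probability $\pi_0/3$.

We now use the classical convexification by an exponential (see Fenchel, 1953). Let $\|X\|\le2$, and take a nonzero direction $(\dot s,\dot X)$ along which the first derivative of $\Theta$ vanishes. Then $\dot X\ne0$, because $\partial_s\Theta>0$. Differentiating $h(\Theta(s,X),X)=s$ twice shows that the second derivative of $\Theta$ in this direction is
$$2\nu\|\dot X\|^2/\partial_th>0 .$$
By compactness, $\nabla^2\Theta+K\nabla\Theta\nabla\Theta^\top\succ0$ on $[0,2R]\times2\mathbb B^n$ for some large $K$. So $e^{K\Theta}$ is convex there, and it is increasing in $s$.

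It follows that $e^{Kf^\epsilon}$ is convex and Lipschitz on $\mathcal K$, where it ranks points exactly as $f^\epsilon$ does. Extend it to a convex Lipschitz function $\bar f$ on $\mathbb R^{n+2}$ by inf-convolution with a multiple of the norm. For $\tau>0$ put
$$f^0(x)=\mathbb E\bar f(x+\tau\xi)+\tau\|x\|^2 .$$
This function is $C^\infty$ and strongly convex, with bounded Hessian.

As $\tau\to0$, $f^0$ converges pointwise to $\bar f$. Ties of $f^\epsilon$ form a null set. Hence the subset of $\mathcal K^m$ on which $f^0$ and $f^\epsilon$ rank differently has Lebesgue measure tending to $0$. The density of the candidates is bounded, so we can fix $\tau$ for which this subset has probability at most $\pi_0/3$ from every point.

*Step 4: adding the remaining coordinates.* For $\tau'>0$ define
$$f(y,z,z')=f^0(y,z)+\frac{\tau'}{2\sqrt d}\|z'\|^2 .$$
When $\|z'\|\le\sqrt d$, the new term has variance at most $\frac32\tau'^2$ at a candidate. It can change the ranking in only two cases.

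1. Two of the new terms differ by more than $\sqrt{\tau'}$. By Chebyshev's inequality, this has probability $O(m^2\tau')$.
2. Two values of $f^0$ differ by at most $\sqrt{\tau'}$. This probability tends to $0$ with $\tau'$, uniformly on $\mathcal S_0$. Indeed, the level sets of $f^0$ are null, and $\sup_{x\in\mathcal S_0}\phi_{n+2}(\cdot-x)$ is integrable.

So we can fix $\tau'$, independently of $d$, for which the ranking changes with probability at most $\pi_0/3$. The three changes have total probability at most $\pi_0$. This proves (i) and the first half of (ii).

For the second half of (ii), pair the $z'$-component of $\xi$ with its negative. The one with positive inner product with $z'$ gives the larger value of $f$, and hence the larger weight $W(F(Y))$.

Finally, the Hessian of $f$ lies between $(c_3/\sqrt d)I$ and $C_3I$, with $c_3,C_3$ independent of $d$. Dividing $f$ by $C_3$ changes no ranking and places it in $\mathcal F_{C\sqrt d}$. ∎

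**Proof of Corollary 1.** Apply Theorem 3 with $n=2$, $\delta=1/100$ and
$$v(X)=(-X_2,X_1)+\big(\tfrac14-\|X\|^2\big)X .$$
Let $\mathcal T=\{x\in\mathcal S:R/4\le\|y\|\le3R/4\}$. This compact set is defined by at most four smooth inequalities $\varphi_i\le0$. By (i) and (ii), the direction $-G$ strictly decreases $\varphi_i$ on the face $\varphi_i=0$. It also strictly increases the polar angle of $y$ throughout $\mathcal T$.

By compactness, there is $\iota\in(0,R/8)$ for which these statements hold with a uniform margin in the following stronger form. At $x\in\mathcal T$ we may use the direction $-G(x-N)$ for any $\|N\|\le\iota$, and the decrease of $\varphi_i$ holds wherever $\varphi_i(x)\ge-\iota$.

Let $x_0\in\mathcal T$, and define the martingale $N_t=\sum_{s\le t}\eta_s(g_s-G(x_{s-1}))$. Doob's inequality gives
$$\mathbb P\big(\sup_t\|N_t\|>\iota\big)\le Cd\,\iota^{-2}\sum_t\eta_t^2 .$$
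The sequence $\hat x_t=x_t+N_t$ obeys
$$\hat x_t=\hat x_{t-1}-\eta_tG(\hat x_{t-1}-N_{t-1}).$$

If $\sum\eta_t^2$ is small, then $\sup_t\|N_t\|\le\iota$ with probability at least $0.99$, and every step is small. On this event, $\hat x_t$ stays in $\mathcal T$ by induction. A constraint within $\iota$ of being active decreases, by Taylor's theorem, and the other constraints cannot be reached in one step.

The polar angle of $\hat x_t$ grows by at least a fixed multiple of $\eta_t$ at each step, and $\sum\eta_t=\infty$. Since $\|x_t-\hat x_t\|<R/8$, the coordinates $y_t$ stay in an annulus and wind around it infinitely often.

For a general start and general admissible steps, choose $t_0\ge1$ such that $\sum_{t>t_0}\eta_t^2$ is small. It suffices to show that $x_{t_0}$ lies in the interior of $\mathcal T$ with positive probability. This holds because $g_t$ has full support:

- If $\sum w_j\ne0$, place all perturbations near one vector $D$. Then $g_t$ is near $(\sum w_j)D$.
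- If $\sum w_j=0$, then $w_m>0$. Place $m-1$ candidates near the minimizer of $f$, and one near the minimizer plus a vector $D\ne0$. That candidate is ranked last, so $g_t$ is near $w_mD$. ∎

**Proof of Corollary 2.** Apply Theorem 3 with $n=1$, $\delta=1/100$ and $v(X)=(\frac14-X^2)X$. The set $\mathcal T$ above now has two components, whose projections to the $(y,z)$ coordinates are compact and disjoint.

One of these projections avoids the unique minimizer of the Gaussian smoothing of $f^0$. The objective is a sum of a function of $(y,z)$ and a function of $z'$. Hence $\|\nabla f_\mu\|\ge c$ on a neighborhood of that component, with $c$ independent of $d$.

Start in this component, and shrink $\iota$ so that its $\iota$-neighborhood lies in that neighborhood. Since $T\eta^2\to0$, the preceding argument keeps the first $T$ iterates there with probability tending to one. ∎
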